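# Misreporting in Demand Side Management based on Instantaneous Load Billing: The Exact Price Exponent Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**—In this paper, we study how much a selfish consumer can gain by misreporting its private feasible set in the energy scheduling game of Chen, Li, Louie and Vucetic, where the price of slot $h$ is $a_hL^{b_h}+c_h$. Their guarantees for $N$ consumers require $b_h<3+4/(N-1)$, a condition since shown to be unnecessary for uniqueness of the Nash equilibrium (NE). We prove that the same bound, with $N$ replaced by the largest number $M$ of consumers that can use one slot, is the exact threshold for manipulation by small consumers. Let the exponents be at most $b$, and let a consumer hold at most a fraction $\sigma$ of each slot's equilibrium load. Consider the worst-case factor, over any number of consumers and slots, by which it can cut its bill. As $\sigma\to0$, this factor tends to $1$ if $b\le3+4/(M-1)$, and to $(b-1)^{b-1}M^b/(b^b(M-1))$ otherwise. When $M$ is unrestricted, the factor is finite if and only if $b\le3$. The lower bound applies to every algorithm that returns the NE. Finally, we show that the factor is exactly $1+b/4$ for $b\le(3+\sqrt{33})/4$ when $M$ and $\sigma$ are unrestricted, and that the threshold disappears when all $c_h$ are zero.

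## I. Introduction

Autonomous demand side management (DSM) lets consumers schedule their own energy use in response to load-dependent prices [2]. Under instantaneous load billing, a consumer pays the price of each time slot for the energy it uses in that slot. Chen, Li, Louie and Vucetic [1] analyzed this scheme for polynomial prices. For $N$ consumers and exponents below $3+4/(N-1)$, they proved that the NE is unique and gave three distributed algorithms that reach it. The algorithms are designed so that each consumer's feasible set stays private.

The role of the exponent bound has since been studied closely. Bounds of this type go back to [6]. Harks [7] showed that the corresponding curvature condition characterizes uniqueness, and stability of regularized Frank–Wolfe dynamics, when the feasible sets are arbitrary compact convex sets or network flows. Ghosh [8] found the same threshold for equal-speed continuous best-response dynamics in general congestion games. These results need richer feasible sets than those of [1]. For the sets of [1], Jacquot et al. [3] proved uniqueness for all smooth, convex and strictly increasing prices, extending [4]; see also [5]. This suggests that, given a better algorithm, the framework of [1] could be carried over to all exponents.

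However, a selfish consumer whose feasible set is private can run any such algorithm with a false set. It can thereby commit to a schedule, as a Stackelberg leader does. The benefit of commitment has been studied for two-resource congestion games [9] and, computationally, for flexible loads in electricity markets [10]. A different payment rule was used in [11] to make truthful reporting optimal. The worst-case factor gained by misreporting is called the *incentive ratio* [12]. It is usually expected to approach one for small agents [13], [14], although [13] also shows that this can fail in irregular exchange economies. To our knowledge, the incentive ratio of instantaneous load billing has not been determined for any exponent.

In this paper, we show that incentives limit how far the exponent range of [1] can be extended, whichever algorithm is used. Our contributions are the following.

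**(1)** Suppose that at most $M$ consumers can use each slot and that the exponents are at most $b\le3+4/(M-1)$. We prove that the incentive ratio tends to one as the consumer's share of the load tends to zero. Taking $M=N$ covers every game to which the guarantees of [1] apply.

**(2)** For every $M\ge2$ and $b>3+4/(M-1)$, we construct games in the model of [1] in which a consumer with arbitrarily small shares cuts its bill by a factor arbitrarily close to $(b-1)^{b-1}M^b/(b^b(M-1))$. We prove that this constant is exact in the limit of small shares. The games have unique equilibria, and their total number of consumers may be much larger than $M$.

**(3)** For unrestricted $M$, we show that the ratio is finite exactly when $b\le3$. We compute it for every share when $b\le(3+\sqrt{33})/4$, which includes linear and quadratic prices.

**(4)** We show that the constant terms $c_h$ are essential to the manipulation. If they all vanish, the ratio tends to one for small consumers at every exponent.

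***Notations***: Bold letters denote consumption profiles, and $z^+=\max\{z,0\}$. A tilde marks a quantity after manipulation. $C_b$ denotes a constant that depends only on $b$ and may differ between statements.

Section II describes the model. Sections III and IV give the upper and lower bounds, and Section V treats two special classes of prices. Section VI evaluates the formulas, and Section VII concludes. The proofs are collected in the Appendix.

## II. System Model

### A. Energy Consumption and Billing

We use the model of [1], with $N$ consumers and $H$ slots. Consumer $n$ chooses a profile from the nonempty set

$$\mathcal Q_n=\Big\{\mathbf q_n:\ \sum_h q_n^h=E_n,\quad q_n^{h,\min}\le q_n^h\le q_n^{h,\max}\ \ \forall h\Big\},\tag{1}$$

where $q_n^{h,\min}\ge0$. It is *active* in slot $h$ if $q_n^{h,\max}>0$. With the load $L_h=\sum_nq_n^h$, the prices and bills are

$$p_h(L)=a_hL^{b_h}+c_h,\qquad \mathcal B_n(\mathbf q)=\sum_hp_h(L_h)q_n^h,\tag{2}$$

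where $a_h>0$, $b_h\ge1$ and $c_h\ge0$. The marginal cost of consumer $n$ in slot $h$ is

$$F_n^h(\mathbf q)=p_h(L_h)+p_h'(L_h)q_n^h.$$

Each bill is convex in the consumer's own profile. Hence $\mathbf q_n$ is a best response if and only if

$$\sum_hF_n^h(\mathbf q)(z^h-q_n^h)\ge0\qquad\forall\,\mathbf z\in\mathcal Q_n.\tag{3}$$

A NE exists because the bills are also continuous and the sets (1) are compact and convex [15]. It is unique [3]; Appendix A includes a short proof.

### B. Misreporting and the Incentive Ratio

Let $\mathbf q$ be the NE of the true game. Suppose that consumer 1, with $E_1>0$, acts on a different set of the form (1), and let $\mathbf s$ be the NE of the resulting game. We require $\mathbf s_1\in\mathcal Q_1$, so that the consumer can follow its schedule. It can induce any such $\mathbf s_1$ by reporting a single point. Write $\mathcal B=\mathcal B_1(\mathbf q)$ and $\tilde{\mathcal B}=\mathcal B_1(\mathbf s)$.

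For $b\ge1$, an integer $M\ge2$ and $0<\sigma\le1$, the *incentive ratio* $\rho(b,M,\sigma)$ is the supremum of $\mathcal B/\tilde{\mathcal B}$ over all such misreports and all games, with any $N$ and $H$, in which

- $b_h\le b$ for all $h$;
- at most $M$ consumers are active in each slot;
- $q_1^h\le\sigma L_h$ for all $h$ at the true NE.

These three conditions are assumed throughout. The ratio depends only on the equilibria, so it is the same for every algorithm that computes them. We put $m=M-1$, $b^*=3+4/m$, and

$$K=K(b,M)=\begin{cases}1,&b\le b^*,\\[1mm] \dfrac{(b-1)^{b-1}M^b}{b^b(M-1)},&b>b^*.\end{cases}\tag{4}$$

For $b>b^*$, differentiation gives

$$K=\max_{r>0}\frac{Mr-1}{m\,r^b},\qquad\text{attained only at } r_*=\frac{b}{(b-1)M}<1.\tag{5}$$

The value at $r=1$ is one, so $K>1$ in this case.

## III. Equilibrium Analysis and Upper Bound

In this section, we compare $\mathbf q$ and $\mathbf s$, first consumer by consumer and then slot by slot. The first lemma is a weighted form of the exchange argument behind the uniqueness results [3]–[5].

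**Lemma 1.** *Let $\phi(\nu,\tilde\nu)$ be nondecreasing in $\nu$ and nonincreasing in $\tilde\nu$. If consumer $n$ plays a best response in $\mathcal Q_n$ at both $\mathbf q$ and $\mathbf s$, then*

$$\sum_h(q_n^h-s_n^h)\,\phi\big(F_n^h(\mathbf q),F_n^h(\mathbf s)\big)\le0.$$

*Proof:* Given in Appendix A.

Let $L_h,P_h$ be the load and price of slot $h$ at $\mathbf q$, and let $\tilde L_h,\tilde P_h$ be those at $\mathbf s$. Write $x_h=q_1^h$ and $y_h=s_1^h$. Define

$$\xi_h=\big(1-K\tilde P_h/P_h\big)^+,\qquad W_h=\sum_{n\ne1}(q_n^h-s_n^h)\big(F_n^h(\mathbf q)-KF_n^h(\mathbf s)\big)^+,$$

with $\xi_h=0$ if $P_h=0$. Thus $\xi_h$ is positive only if the price falls by a factor greater than $K$. Lemma 1 gives

$$\sum_hW_h\le0.\tag{6}$$

Let $\eta=(b^*-b)/(b^*-1)$ for $b\le b^*$, and $\eta=1$ for $b>b^*$.

**Lemma 2.** *Let $\omega(\xi)=\max\{\xi^3/(2b^3),\ \eta\xi^2/b^2\}$. In every slot,*

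$$W_h\ge(y_h-x_h)P_h\xi_h-p_h'(L_h)x_h^2+L_hP_h\,\omega(\xi_h).\tag{7}$$

*Proof:* Given in Appendix B.

Combining (6) and (7) with the best-response condition of consumer 1 yields the upper bound.

**Proposition 1.** *With $\zeta=\sqrt{2b^3\sigma}$, every misreport satisfies*

$$(1-2b\sigma-\zeta)\,\mathcal B\le K\tilde{\mathcal B}.\tag{8}$$

*If $b\ne b^*$, then (8) also holds with $\zeta=b^2\sigma/\eta$. Moreover, $\rho(b,M,\sigma)\le K(1+C_b\sqrt\sigma)$ for all $M\ge2$ and $0<\sigma\le1$.*

*Proof:* Given in Appendix C.

**Remark 1.** Take $M=N$ and fix $b<3+4/(N-1)$, as in [1]. Then truthful reporting is optimal up to a factor $1+O(\sigma)$. The parameter $M$ is also natural for the analysis in [1]. Its monotonicity proof works slot by slot, and inactive consumers contribute nothing, so that proof holds with $M$ in place of $N$. $\square$

## IV. Manipulation by a Small Consumer above the Threshold

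In this section, we assume $b>b^*$ and show that the factor $K$ can be approached. Consumer 1 removes a little energy from some cheap slots. Other consumers move into those slots, which lowers the prices in the slots they leave, and the effect travels along a tree. Above the threshold, the monetary value of the displaced energy can grow at every level. It finally reaches an expensive slot where consumer 1 has a fixed load.

Trees with resources as vertices and players as edges are familiar from lower bounds on the price of anarchy [16], [17]. The direction of motion in Lemma 3(a) below is the extremal direction for monotonicity in [7, Lemma 2].

### A. Relay Slots

A *relay* is a slot with price $L^b+c$, where $c\ge0$, and with parameters $0<u<r<1$. It has $M$ active consumers. From $\mathbf q$ to $\mathbf s$, each of $m$ *senders* goes from load $(1-u)/m$ to $0$, and one *receiver* goes from $u$ to $r$. The total load falls from $1$ to $r$.

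The *ratio* of a consumer in a slot is its marginal cost at $\mathbf q$ divided by its marginal cost at $\mathbf s$. The senders and the receiver of a relay have the ratios

$$k^{\rm in}=\frac{c+1+b(1-u)/m}{c+r^b},\qquad k^{\rm out}=\frac{c+1+bu}{c+(1+b)r^b}.\tag{9}$$

We value each consumer's displaced energy at its marginal cost at $\mathbf q$. The receiver's value divided by the senders' total value is the *gain*

$$\Gamma=\frac{(r-u)(c+1+bu)}{(1-u)\big(c+1+b(1-u)/m\big)}.\tag{10}$$

**Lemma 3.** *Let $b>b^*$.*

*(a) For every $\bar k>1$, there is a relay with $1<k^{\rm in}=k^{\rm out}<\bar k$ and $\Gamma>1$.*

*(b) If $1<k<k_1<K$, there is a finite sequence of relays such that the first has $k^{\rm in}=k$, each later $k^{\rm in}$ equals the preceding $k^{\rm out}$, and the last has $k^{\rm out}\ge k_1$.*

*Proof:* Given in Appendix D.

### B. The Lower Bound

The relays in (b) turn a slight price drop into a large one, at a fixed loss in value. Repeating the relay in (a) compensates for any such loss.

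**Proposition 2.** *Let $b>b^*$, $0<\sigma\le1$ and $R_0<K$. There is a game, with all exponents equal to $b$ and at most $M$ active consumers per slot, that admits a misreport with $\mathcal B/\tilde{\mathcal B}>R_0$. In addition:*

1. *Consumer 1 has a share of at most $\sigma$ in every slot, both before and after the misreport.*
2. *The misreport only lowers some upper limits $q_1^{h,\max}$, each by a fraction at most $\sigma$.*
3. *Every other consumer is active in at most two slots.*

*Proof:* Given in Appendix E.

Truthful reporting shows that $\rho\ge1$. Together with Propositions 1 and 2, this gives the main result.

**Proposition 3.** *For all $b\ge1$, $M\ge2$ and $0<\sigma\le1$,*

$$K(b,M)\le\rho(b,M,\sigma)\le K(b,M)\,(1+C_b\sqrt\sigma).\tag{11}$$

*Hence $\lim_{\sigma\to0}\rho(b,M,\sigma)=K(b,M)$, which equals one if and only if $b\le3+4/(M-1)$. For each $\sigma$, the ratio is bounded uniformly in $M$ if $b\le3$, and it grows as $\Theta(M^{b-1})$ for fixed $b>3$.*

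**Remark 2.** The threshold is sharp in terms of $M$. We do not claim that it is sharp for a fixed total number of consumers or a fixed horizon. The examples use many slots with widely different scales, and some of the truthful consumers have large shares. $\square$

## V. Low Exponents and Prices without a Constant Term

In this section, we give two bounds that do not depend on $M$. The first is exact at positive shares.

**Proposition 4.** *Let $\tau=\min\{\sigma,1/2\}$, and assume $(b+1)\tau+(b-1)^2\le3$. Then*

$$\sup_M\rho(b,M,\sigma)=1+b\,\tau(1-\tau).\tag{12}$$

*The assumption holds for every $\sigma$ when $b\le(3+\sqrt{33})/4\approx2.186$. For these exponents, the ratio with unrestricted shares is $1+b/4$.*

*Proof:* Given in Appendix F.

The constants $c_h$ do not enter the monotonicity analysis of [1]. The second bound shows that Proposition 2 cannot do without them.

**Proposition 5.** *If $c_h=0$ for all $h$, then $(1-C_b\sigma)\mathcal B\le\tilde{\mathcal B}$ for every $b\ge1$, every $M$ and every misreport.*

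*Proof:* Given in Appendix G.

## VI. Numerical Results

In this section, we evaluate the formulas above. The limit $K(b,M)$ is discontinuous at the threshold, as the following rounded values show.

| $M$ | 2 | 3 | 5 | 9 | 50 |
|---|---|---|---|---|---|
| Threshold $b^*$ | 7 | 5 | 4 | 3.5 | 3.082 |
| $K$ at $b=b^*$ | 1 | 1 | 1 | 1 | 1 |
| $K$ as $b\downarrow b^*$ | 7.25 | 9.95 | 16.5 | 33.7 | 503 |

For quartic prices, $K=1$ when at most five consumers share a slot, and $K\approx27.3$ when six may do so. In the latter case, an example of Lemma 3(a) is $r=0.99$, $u=0.98$ and $c\approx2.494$. This relay has $k^{\rm in}=k^{\rm out}\approx1.016$ and $\Gamma\approx1.056$.

For the exponent $b=1.2$ simulated in [1], Proposition 4 gives a worst-case ratio of $1.3$. For a consumer with shares of at most 2%, it gives about $1.024$.

## VII. Conclusions

In this paper, we determined the worst-case incentive ratio of instantaneous load billing with polynomial prices in the limit of small shares. The bound $3+4/(M-1)$ is not needed for uniqueness in this model, but it is exactly the point beyond which a vanishingly small consumer can keep a nonvanishing gain from misreporting. No algorithm that computes the NE can avoid this. The provider can avoid it by respecting the bound or by using prices without a constant term. The exact ratio at positive shares remains open outside the range of Proposition 4, as does its dependence on the number of slots.

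## Appendix

### A. Proof of Lemma 1

Take slots $h,g$ with $q_n^h>s_n^h$ and $q_n^g<s_n^g$. At $\mathbf q$, consumer $n$ can shift a little energy from $h$ to $g$. At $\mathbf s$, it can shift a little from $g$ to $h$. By (3),

$$F_n^h(\mathbf q)\le F_n^g(\mathbf q),\qquad F_n^h(\mathbf s)\ge F_n^g(\mathbf s).$$

So the value of $\phi$ in any slot where its load decreases is at most the value in any slot where its load increases. The total decrease equals the total increase, and the lemma follows. ∎

To recover uniqueness, let $\mathbf q,\mathbf s$ be two NEs of one game. Take $\phi$ to be the indicator of $\nu>\tilde\nu$, and sum the lemma over all consumers. If $\tilde L_h\ge L_h$, then $\phi=1$ implies $q_n^h>s_n^h$, so slot $h$ contributes a nonnegative amount. If $\tilde L_h<L_h$, then $q_n^h\ge s_n^h$ implies $\phi=1$, so the slot contributes at least $L_h-\tilde L_h>0$. Hence no load decreases, and the loads coincide because total energy is fixed. Any $q_n^h>s_n^h$ would now give a positive contribution, so $\mathbf q=\mathbf s$.

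### B. Proof of Lemma 2

We omit the index $h$ and write $\beta=b_h$. If $\tilde L\ge L$, then $\xi=0$, and $s_n\ge q_n$ implies $F_n(\mathbf s)\ge F_n(\mathbf q)$. Thus $W\ge0$ and (7) holds.

Now let $\tilde L<L$. Rescale energy and money so that $L=a=1$, and put

$$r=\tilde L,\quad\delta=1-r,\quad\theta=Kr^{\beta-1},\quad A=P-K\tilde P,\quad d_n=q_n-s_n,$$

with the convention $0^0=1$. For $n\ne1$, put $z_n=q_n-\theta s_n$. Then

$$W=\sum_{n\ne1}d_n(A+\beta z_n)^+,\qquad A\le1-Kr^\beta\le\min\{1,\beta\delta\}.\tag{13}$$

Since $P\xi=A^+$ and $P\ge1$, we have $P\omega(\xi)\le\omega(A^+)$. It therefore suffices to prove

$$S:=W-(y-x)A^++\beta x^2\ \ge\ \omega(A^+).$$

By (13), either of the bounds $S\ge(A^+)^2$ and $S\ge\delta A^+$ implies this.

*Case 1: $\theta>1$.* Here $d_n\ge z_n$, so

$$d_n(A+\beta z_n)^+\ge z_n(A+\beta z_n)^+\ge z_nA^+.$$

Also, $\sum_{n\ne1}z_n=1-Kr^\beta-x+\theta y\ge A+y-x$. Hence $S\ge(A^+)^2$.

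*Case 2: $\theta\le1$.* Define $z_1=d_1^+$. Since $d_1(A+\beta z_1)^+\le(x-y)A^++\beta x^2$, we have

$$S\ge\sum_{n=1}^Nd_n(A+\beta z_n)^+,\qquad\sum_{n=1}^Nd_n=\delta.\tag{14}$$

For every $n$, including $n=1$,

$$d_n>0\ \Rightarrow\ z_n\ge d_n,\qquad d_n<0\ \Rightarrow\ z_n\le\big((1-\theta)s_n-|d_n|\big)^+.\tag{15}$$

If no $d_n$ is negative, then $S\ge\delta A^+$ and we are done. Otherwise at most $m$ of the $d_n$ are positive. Their sum is $\delta+g$, where $g=\sum_{d_n<0}|d_n|$. By (15) and the Cauchy–Schwarz inequality, their terms in (14) sum to at least

$$\Big(\sum_{d_n>0}d_n(A+\beta d_n)\Big)^+\ge(\delta+g)\Big(A+\beta\,\frac{\delta+g}{m}\Big)^+.\tag{16}$$

*Case 2a: $b>b^*$.* By (5), $Kr^\beta\ge Kr^b\ge r-\delta/m$. Hence

$$(1-\theta)s_n\le r-Kr^\beta\le\delta/m.$$

The terms with $d_n<0$ therefore sum to at least $-g(A+\beta\delta/m)^+$. Adding (16) gives $S\ge\delta A^+$.

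*Case 2b: $b\le b^*$.* Now $K=1$ and $A=1-r^\beta=t\delta$ for some $t\in[1,\beta]$. Also, $(1-\theta)r=A-\delta$. Let $g_0\le g$ be the sum of $|d_n|$ over the consumers with $d_n<0$ and $(1-\theta)s_n>|d_n|$. For nonnegative numbers, a sum of products is at most the product of the sums. By (15), the terms with $d_n<0$ thus sum to at least

$$-gA-\beta g_0(A-\delta-g_0).$$

Adding (16) and writing $g_0=\gamma\delta$, we obtain

$$S\ge\delta^2f(t),\qquad f(t)=t+\beta\Big[\frac{(1+\gamma)^2}{m}+\gamma^2-\gamma(t-1)\Big].$$

For fixed $\gamma$, the function $f$ is affine and $f(1)\ge1$. Put $U=1+\gamma^2+(1+\gamma)^2/m$. Then $U\ge1$ and $U\ge(2+4/m)\gamma=(b^*-1)\gamma$, so

$$f(\beta)=\beta\big[U-(\beta-1)\gamma\big]\ge\beta U\,\frac{b^*-\beta}{b^*-1}\ge\eta\ge0.$$

As $\eta\le1$, this gives $f(t)\ge\eta$. For $\beta>1$, interpolation and Taylor's formula also give

$$f(t)\ge\frac{\beta-t}{\beta-1}=\beta\delta\int_0^1v(r+\delta v)^{\beta-2}\,dv\ge\beta\delta\int_0^1v^\beta\,dv\ge\frac\delta2,$$

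where we used $v\le r+\delta v\le1$. For $\beta=1$, we have $f(t)=f(1)\ge\delta/2$ directly. Thus $S\ge\max\{\delta^3/2,\eta\delta^2\}$. Since $\delta\ge A/b$, this is at least $\omega(A)$. ∎

### C. Proof of Proposition 1

All sums run over slots. Let $Y=\sum yP$ and $Z=\sum p'(L)x^2$. Since $p'(L)x\le b\sigma P$, we have $Z\le b\sigma\mathcal B$. Applying (3) to consumer 1 with $\mathbf z=\mathbf s_1$ gives

$$\mathcal B+Z\le(1+b\sigma)Y,\qquad\text{and hence}\qquad Y\ge(1-b\sigma)\mathcal B.\tag{17}$$

By (6) and (7),

$$\sum yP\xi+\sum LP\,\omega(\xi)\le Z+\sum xP\xi.\tag{18}$$

For either stated value of $\zeta$, we have $\omega(\xi)\ge\sigma\xi$ whenever $\xi\ge\zeta$. Since $x\le\sigma L$, it follows that $xP\xi-LP\omega(\xi)\le\zeta xP$ in every slot. Using $P\le K\tilde P+P\xi$ and (18), we get

$$Y\le K\tilde{\mathcal B}+\sum yP\xi\le K\tilde{\mathcal B}+(b\sigma+\zeta)\mathcal B.$$

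Together with (17), this proves (8).

We next give a bound valid for all $\sigma\le1$. By (17) and (18),

$$\sum LP\,\omega(\xi)\le Z+\mathcal B\le(1+b)Y.$$

Let $\Lambda=(32b^3(1+b))^b$, and consider a slot with $P>\Lambda K\tilde P$. There $\xi\ge1/2$, so $\omega(\xi)\ge1/(16b^3)$. Also $(\tilde L/L)^b\le\tilde P/P<1/\Lambda$, so

$$yP\le\frac{LP}{32b^3(1+b)}\le\frac{LP\,\omega(\xi)}{2(1+b)}.$$

Such slots contribute at most $Y/2$ to $Y$, and the other slots contribute at most $\Lambda K\tilde{\mathcal B}$. Therefore

$$\mathcal B\le(1+b)Y\le2(1+b)\Lambda K\tilde{\mathcal B}.\tag{19}$$

Use (8) when $2b\sigma+\sqrt{2b^3\sigma}\le1/2$. Otherwise $\sigma$ exceeds a positive constant depending only on $b$, and we use (19). This gives $\rho\le K(1+C_b\sqrt\sigma)$. ∎

### D. Proof of Lemma 3

Put $w=u-(1-u)/m=(Mu-1)/m<1$. For any $k$ with $1<k\le w/r^b$, the choice

$$c=\frac{1+b(1-u)/m-kr^b}{k-1}>0$$

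gives $k^{\rm in}=k$. By (9), it also gives

$$k^{\rm out}=\frac{(c+r^b)\,k+br^b\,(w/r^b)}{(c+r^b)+br^b},\tag{20}$$

which is an average of $k$ and $w/r^b$ with positive weights.

(a) Take $r=1-\delta$, $u=1-2\delta$ and

$$k=w/r^b=1+(b-2-2/m)\delta+O(\delta^2).$$

For small $\delta>0$, we have $1<k<\bar k$, and $k^{\rm out}=k$ by (20). Since the two fractions in (9) are equal, their numerators are proportional to the differences between numerator and denominator. Thus

$$\Gamma=\frac12\cdot\frac{1+bu-(1+b)r^b}{1+b(1-u)/m-r^b}=\frac12\cdot\frac{b(b-1)\delta+O(\delta^2)}{b(1+2/m)\delta+O(\delta^2)}.$$

As $\delta\to0$, this tends to $(b-1)/(b^*-1)>1$.

(b) Take $r=r_*$. By (5), we can choose $u<r_*$ so that $k_*=w/r_*^b>k_1$. The map $k\mapsto k^{\rm out}$ in (20) is continuous on $(1,k_*]$. For $k<k_*$, its value lies strictly between $k$ and $k_*$. Its iterates therefore increase to $k_*$, and they exceed $k_1$ after finitely many steps. ∎

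### E. Proof of Proposition 2

*Step 1: the end slots.* Fix $R$ with $\max\{1,R_0\}<R<K$, and put $r=R^{-1/b}$.

A *target* slot has price $L^b$. Consumer 1 has the fixed load $\varepsilon$ there, and one sender goes from $1-\varepsilon$ to $r-\varepsilon$. The price falls by the factor $R$, and the sender's ratio is

$$k_1=R\,\frac{1+b(1-\varepsilon)}{1+b(1-\varepsilon/r)}>1.$$

Choose $0<\varepsilon<\sigma r$ so small that $k_1<K$.

A *source* slot also has price $L^b$. Consumer 1 goes from $\varepsilon$ to $\varepsilon-\varepsilon^2$, and one receiver goes from $1-\varepsilon$ to $1-\varepsilon+g$. At $g=0$, the receiver's marginal cost strictly falls. By continuity, we can fix $0<g<\varepsilon^2$ such that its ratio $k_0$ exceeds one.

*Step 2: the levels.* By Lemma 3(a), choose a relay with gain $\Gamma>1$ and common ratio $k<\min\{k_0,k_1\}$. By Lemma 3(b), choose $J$ relays leading from $k$ to at least $k_1$. These choices are now fixed. For an integer $T\ge1$, arrange the slots as follows.

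- Level $0$ consists of source slots.
- Levels $1,\dots,T$ consist of copies of the relay with gain $\Gamma$.
- Levels $T+1,\dots,T+J$ consist of copies of the $J$ relays, in order.
- Level $T+J+1$ is one target slot.

Level $j\le T+J$ has $m^{T+J-j}$ slots. The receivers of level $j$ are then as numerous as the senders of level $j+1$. Pair them, and regard each pair as one consumer, who moves energy from its slot in level $j+1$ to its slot in level $j$.

We may multiply the loads of a slot by $\ell>0$ and replace its price by $\pi((L/\ell)^b+c)$, where $\pi>0$. This preserves the form (2) and all shares, ratios and gains. Leave level $0$ unscaled, and choose $\ell$ and $\pi$ level by level so that for each paired consumer

- the energy leaving level $j+1$ equals the energy entering level $j$;
- its two marginal costs at $\mathbf q$ are equal.

Let $X$ be the total energy that consumer 1 removes from the source slots, and let $\lambda$ be its marginal cost in them at $\mathbf q$. Add an *overflow* slot with price $\lambda(\varepsilon L/X)^b$. In this slot, a new consumer has the fixed load $X/\varepsilon$, and consumer 1 goes from $0$ to $X$.

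This defines $\mathbf q$ and $\mathbf s$, and each consumer has the same total energy in both. Let $E_n$ be that total, and set

$$q_n^{h,\min}=\min\{q_n^h,s_n^h\},\qquad q_n^{h,\max}=\max\{q_n^h,s_n^h\}.$$

Each slot has at most $M$ active consumers. Consumer 1 has shares of at most $\varepsilon/r<\sigma$ in both profiles. Properties 1 and 3 follow.

*Step 3: the equilibria.* At $\mathbf q$, each consumer has equal marginal costs in all slots where its load can vary. For consumer 1, this common value is $\lambda$. By (3), $\mathbf q$ is the true NE.

Now let consumer 1 multiply its upper limits in the source slots by $1-\varepsilon$. This satisfies Property 2 and leaves $\mathbf s_1$ as its only feasible profile. For a paired consumer, the ratio in level $j$ is at least the ratio in level $j+1$, and the marginal costs at $\mathbf q$ are equal. At $\mathbf s$, its marginal cost in level $j$ is therefore at most that in level $j+1$. Its only feasible change is to move energy back to level $j+1$, so (3) holds. Hence $\mathbf s$ is the NE after the misreport.

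*Step 4: the bills.* Let $V_j$ be the total energy gained by the receivers of level $j$, multiplied by their marginal cost at $\mathbf q$. By (10) and the scaling in Step 2, $V_j/V_{j-1}$ is the gain of the relay in level $j$. Thus $V_{T+J}$ is $\Gamma^TV_0$ times a positive constant independent of $T$.

At $\mathbf q$, consumer 1 pays a fixed multiple of $V_{T+J}$ in the target slot, say $D_1\Gamma^TV_0$. At $\mathbf s$, this payment is divided by $R$. Its payment at $\mathbf s$ in the source and overflow slots is proportional to the number of source slots, so it equals $D_2V_0$. The positive constants $D_1,D_2$ do not depend on $T$. Therefore

$$\frac{\mathcal B}{\tilde{\mathcal B}}\ge\frac{D_1\Gamma^T}{D_1\Gamma^T/R+D_2}.$$

The right-hand side tends to $R>R_0$ as $T\to\infty$. ∎

### F. Proof of Proposition 4

*Upper bound.* Put $R=1+b\tau(1-\tau)$ and $\mu=1+(b+1)\tau$. The assumption reads $\mu+(b-1)^2\le4$. In particular, $b<3$ and $K=1$. We show that in every slot

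$$\Phi:=yP+p'(L)\,x(y-x)-Ry\tilde P-\mu W\le0.\tag{21}$$

Summed over slots, the first two terms are at least $\mathcal B$ by (3). So (6) and (21) give $\mathcal B\le R\tilde{\mathcal B}$.

The constant $c$ contributes $(1-R)cy\le0$ to $\Phi$, so we may take $c=0$. If $L=0$, then $x=P=0$ and $W\ge0$, so (21) holds. Otherwise normalize $L=a=1$ and use the notation of Appendix B.

Suppose first that $r\ge1$. Then $W\ge0$. Since $y\le r$ and $x/r\le\sigma$,

$$x(y-x)\le xy(1-x/r)\le yr\,\tau(1-\tau).$$

Hence $y+\beta x(y-x)\le Ryr\le Ryr^\beta$, and (21) holds.

Now let $r<1$, so that $A=1-r^\beta=t\delta$ with $1\le t\le\beta$. By (15), each term of $W$ is at least $d_nA-\beta(1-\theta)^2s_n^2/4$. Since $\sum_{n\ne1}s_n^2\le(r-y)^2$,

$$\Phi\le\Psi(y):=y+\beta x(y-x)-Ryr^\beta-\mu A(\delta-x+y)+\frac{\mu\beta}{4}(1-\theta)^2(r-y)^2.$$

The function $\Psi$ is convex, so it suffices to check $y=0$ and $y=r$.

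For $y=0$, use $(1-\theta)r=(t-1)\delta$ and maximize over real $x$ to get

$$\Psi(0)\le\mu\delta^2\Big[\frac{\mu t^2}{4\beta}-t+\frac\beta4(t-1)^2\Big].$$

The bracket is convex in $t$. It equals $\mu/(4\beta)-1\le0$ at $t=1$, and $\frac\beta4[\mu+(\beta-1)^2-4]\le0$ at $t=\beta$. So $\Psi(0)\le0$.

For $y=r$, we have

$$\Psi(r)=r+\beta x(r-x)-Rr(1-A)-\mu A(1-x).$$

Let $v=\min\{x,1/2\}\le\tau$. The expression can only increase if we replace $R$ and $\mu$ by $R_v=1+\beta v(1-v)\le R$ and $\mu_v=1+(\beta+1)v\le\mu$. If $x\le1/2$, it then equals

$$x^2(A-\beta\delta)-R_vA\delta\le0.$$

If $x>1/2$, then $R_v=1+\beta/4$ and $\mu_v=(\beta+3)/2\le4$. With these values fixed, its maximum over real $x$ is

$$\frac r4(A-\beta\delta)+\mu_vA\Big(\frac{\mu_vA}{4\beta}-\delta\Big)\le0.$$

This proves (21).

*Lower bound.* Let $m$ be large, and put $r=(1+(b+2)/m)^{1/b}$. A main slot has price $L^b$. Each of $m$ consumers has energy $(1-\tau)/m$ and may use the main slot or a private slot with price $L+1+b/m$. Consumer 1 has energy $r$ and must place at least $\tau$ in the main slot. It may place the rest in an outside slot with price $(1+b\tau)L/(m+2r)$, where a further consumer has the fixed load $m$.

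At the true NE, consumer 1 places $\tau$ in the main slot, and the $m$ consumers place all their energy there. Indeed, consumer 1 then has marginal cost $1+b\tau$ in the main slot and at most $1+b\tau$ outside. The $m$ consumers have marginal costs of at most $1+b/m$ in the main slot, against $1+b/m$ in their private slots. For large $m$, the shares of consumer 1 are at most $\sigma$.

If consumer 1 commits all its energy to the main slot, the price there is at least $r^b=1+(b+2)/m$. The $m$ consumers then move entirely to their private slots, where their marginal costs are at most $r^b$. As $m\to\infty$,

$$\mathcal B\to\tau+(1-\tau)(1+b\tau)=1+b\tau(1-\tau),\qquad\tilde{\mathcal B}=r^{b+1}\to1.\qquad∎$$

### G. Proof of Proposition 5

Put $\kappa=(2+2b)^{1-b}/b$, $j=(1+b)/\kappa\ge2$ and $\varepsilon=(1+b)^{-j}\le1/2$. We apply Lemma 1 with

$$\phi(\nu,\tilde\nu)=\nu\big((1-\tilde\nu/\nu)^+\big)^j,\qquad\phi(0,\tilde\nu)=0.$$

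In this proof, $\xi=(1-\tilde P/P)^+$, with $\xi=0$ if $P=0$. In a given slot, write $\nu_n,\tilde\nu_n$ for the two marginal costs of consumer $n$, and $\phi_n=\phi(\nu_n,\tilde\nu_n)$. We claim that

$$\sum_{n\ne1}d_n\phi_n\ge P\xi^j\big(\varepsilon L\xi/b+y-x\big).\tag{22}$$

If $\tilde L\ge L$, the right-hand side is zero and every term on the left is nonnegative. Otherwise normalize $L=a=1$, so that $P=1$ and $\xi=1-r^\beta\le b\delta$. If $r=0$, then $y=0$, $\xi=1$ and $\phi_n\ge1$, so (22) holds.

For $0<r<1$, put $\vartheta=(1-\varepsilon\delta)/r\ge1$. Since $\sum_{n\ne1}(q_n-\vartheta s_n)=\varepsilon\delta-x+\vartheta y$, it suffices to prove

$$d_n\phi_n\ge(q_n-\vartheta s_n)\,\xi^j.\tag{23}$$

There are three cases.

1. If $s_n\le rq_n$, then $\tilde\nu_n\le r^\beta\nu_n$. Hence $\phi_n\ge\xi^j$, and (23) follows.

2. If $rq_n<s_n\le q_n$, then $\nu_n-\tilde\nu_n\ge\xi$ and $\nu_n\le1+b$, so $\phi_n\ge\varepsilon\xi^j$. Also $q_n-\vartheta s_n\le\varepsilon d_n$, because $\vartheta-\varepsilon=(1-\varepsilon)/r$. This gives (23).

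3. If $s_n>q_n$, it suffices to show $\phi_n\le\vartheta\xi^j$. Here
$$1-\tilde\nu_n/\nu_n\le\xi-r^{\beta-1}\delta\,\beta q_n/(1+b).$$
If $r\le1/(2+2b)$, then $\phi_n\le(1+b)\xi^j\le\vartheta\xi^j$. Otherwise $r^{\beta-1}\delta\ge\kappa\xi$, so the displayed bound is at most $\xi(1-\beta q_n/j)$. Then $\phi_n\le(1+\beta q_n)e^{-\beta q_n}\xi^j\le\xi^j$.

This proves (22). Now put $\zeta=b\sigma/\varepsilon$. Summing (22) over slots, and using Lemma 1 and $x\le\sigma L$, gives

$$\sum yP\xi^j\le\sum xP\xi^j(1-\xi/\zeta)\le\zeta^j\mathcal B.$$

Since $\xi\le\zeta+\xi^j/\zeta^{j-1}$, it follows that

$$Y\le\tilde{\mathcal B}+\sum yP\xi\le\tilde{\mathcal B}+\zeta Y+\zeta\mathcal B.$$

For $\zeta\le1$, (17) now yields $(1-b\sigma-2\zeta)\mathcal B\le\tilde{\mathcal B}$. For $\zeta>1$, this inequality is trivial. ∎
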